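# Minimum Price with Unknown Cost: Price Lists in a Large Search Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stahl's search model with unit demand, a minimum price can lower prices. The right minimum is production cost plus a margin $P^*$, so the legislator has to know the cost. This paper asks which prices should be forbidden when only the market knows it. The legislator publishes a finite list of legal prices ending at the highest possible cost. A list is judged by the expected margin in its worst symmetric equilibrium. We find the optimum, to first order, when the number of sellers and the range of costs are both large. It is attained by a sparse list, each entry of which acts as a minimum price for the costs just below it. When the range of costs is wide compared with the unregulated margin $R$, equal spacing is asymptotically optimal, and the margin falls from $R$ to $(1+o(1))\sqrt{3P^*R/2}$.

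## 1 Introduction

Minimum price laws cover many products and stay in force for years. Scotland's minimum price for alcohol, for example, is one number for drinks with very different production costs. Kuniavsky [9] observed that such a law may lower prices. In the search model of Stahl [11], a share $\mu$ of consumers see all prices and the others pay $c$ for each additional quote. A minimum price that exceeds cost by

$$P^*=c\,\frac{1-\mu}{\mu}$$

supports an equilibrium in which every seller charges the minimum. Kuniavsky shows for two sellers, and numerically for three, that this is below the unregulated expected price.

The margin $P^*$ depends on consumers only, but the minimum price also depends on cost, which is normalized to zero in [9]. In a large market this dependence is severe. If cost is slightly higher than the legislator thought, the permitted margin falls below $P^*$ and an equilibrium with very high prices returns. We therefore ask: **can one fixed set of legal prices do the work of the minimum price at most cost levels at once, and which set does it best?**

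The closest work after [9] is by Rhodes and Yang [10]. They show that a manufacturer chooses a retail price floor that just removes dispersion, and that this raises consumer surplus. Dufwenberg et al. [6] find a price-reducing effect of floors in Bertrand experiments. Che and Gale [4] find a related effect of bid caps in all-pay auctions. Fershtman and Fishman [7] and Armstrong, Vickers and Zhou [3] show that ceilings may raise prices in search markets. In these papers the instrument is a single bound.

Choosing a set of legal prices under unknown cost is a delegation problem. For a monopolist, Alonso and Matouschek [1] and Amador and Bagwell [2] give conditions under which a simple cap is optimal. Cordella and Foucault [5] show that a positive tick can lower trading costs in a dealer market, by speeding up the revision of quotes. We know of no earlier study of the optimal set of legal prices in a search market.

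### 1.1 Results Overview

In a large market the legislator should forbid almost all prices. Whatever the cost, the first legal price above it is a minimum price, since nobody undercuts it at a loss. If legal prices are far apart, this price usually leaves a margin above $P^*$, and all sellers charge it. Occasionally cost falls just below a legal price, and high prices become possible. Wider gaps make this event rarer but raise the usual margin.

Theorem 1 computes the worst outcome of any fixed list as the number of sellers $N$ grows. It covers asymmetric equilibria as well. In this limit, with uniform cost over a large range, a list whose gaps are $P^*,2P^*,3P^*,\dots$ from the top down is nearly optimal.

Theorem 2 is the main result and concerns symmetric equilibria. Let $K$ be the highest cost, and let $N$ and $K$ grow at any relative rate. The theorem gives the optimal expected margin, with its exact leading constant, and a list that attains it. The optimum has order $\sqrt{\min(K,R)}$, where $R\sim cN/\ln N$ is the unregulated margin. A floor and a ceiling with finely spaced prices between them leave a margin of order at least $\min(K,R)$.

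Section 2 presents the model. Section 3 treats the limit of many sellers, and Section 4 lets the list depend on their number. A discussion follows. The longer proofs are in the appendix.

## 2 Stahl Model

There are $N\ge2$ sellers with a common unit cost $k$. A unit mass of consumers each want one unit, valued at $M$. A share $\mu\in(0,1)$ are *shoppers*, who buy at the cheapest store. The others are *searchers*, who visit stores in uniformly random order. The first visit is free and each further visit costs $c>0$. A searcher who stops buys at the cheapest store she has visited. Ties are broken uniformly. We write $\gamma=\mu/(1-\mu)$, so that $\gamma P^*=c$.

Cost lies in $[0,K]$, where $K\le M$. The ratio $k/K$ has a fixed, continuous, strictly positive density on $[0,1]$.

### 2.1 Game Structure

**Definition 2.1.** A *list* is a finite subset $\mathcal L$ of $[0,K]$ that contains $K$.

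Including $K$ keeps trade possible at every cost. The size of a list is not bounded, so floors and ceilings in a currency with a smallest coin are special cases.

The legislator first publishes a list. Cost is then drawn and is observed by sellers and consumers. Sellers simultaneously and independently choose prices from the list, and consumers make their purchases. We ignore the null event $k\in\mathcal L$.

Nobody prices below cost in equilibrium, since the lowest price in use sells to shoppers. We therefore work with *legal margins*, the positive elements of $\mathcal L-k$. The smallest is denoted $m$ and the largest is $X=K-k$.

A list cuts $[0,K]$ into intervals, which we call *cells*. For a given cell, $\ell$ is its length and $x$ is the distance from its upper end to $K$. As cost ranges over the cell, $m$ ranges over $(0,\ell)$, and $X=x+m$.

### 2.2 Utilities and Equilibrium

Sellers maximize expected profit. Searchers minimize expected price plus search costs after every history, believing that unvisited sellers follow their equilibrium strategies. An indifferent searcher may stop, continue or randomize. An equilibrium is *symmetric* if all sellers use the same distribution and searchers treat all stores alike. A symmetric equilibrium always exists (Lemma A.1).

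Let $A$ be the expected margin offered, averaged over sellers. This is the "expected price offered" of [9], less cost. It bounds from above the expected margin paid by either type of consumer.

**Definition 2.2.** $W_N(k)$ is the supremum of $A$ over the symmetric equilibria at cost $k$. The *value* of a list is $V_N(\mathcal L)=E\,W_N(k)$, and $V_N^*=\inf_{\mathcal L}V_N(\mathcal L)$.

The benchmark is Stahl's symmetric equilibrium with unrestricted prices and a valuation that does not bind. There, the margin that is exceeded with probability $t$ equals $r/(1+\gamma Nt^{N-1})$, and the reserve margin $r$ is $c$ above the mean ([11]; see also [8]). The mean is therefore

$$R=\frac{cJ}{1-J},\qquad J=\int_0^1\frac{dt}{1+\gamma Nt^{N-1}} .$$

**Lemma 2.1.** *We have*
$$\frac{N^{-1/(N-1)}}{N-1}\ln\frac{1+\gamma N}{1+\gamma}\le 1-J\le\frac{\ln(1+\gamma N)}{N-1}.$$
*In particular, $R\sim cN/\ln N$.*

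**Proof.** Substituting $u=t^{N-1}$ gives
$$1-J=\frac1{N-1}\int_0^1\frac{\gamma N\,u^{1/(N-1)}}{1+\gamma Nu}\,du .$$
For the upper bound use $u^{1/(N-1)}\le1$. For the lower bound keep only $u\ge1/N$. $\square$

## 3 Price Lists with Many Sellers

**Theorem 1.** *Fix a list and a cost with $m\ne P^*$, and let $N\to\infty$. Then $W_N(k)$ converges to*
$$W_\infty(k)=\begin{cases}m,& m>P^*,\\ \max\{m,\;X-\gamma m\},& m<P^*.\end{cases}$$
*The supremum of $A$ over all equilibria, symmetric or not, has the same limit.*

The proof is in Appendix A.2. Thus the threshold of [9] becomes a discontinuity. Above it, sellers charge the lowest profitable price. Below it, the expected price can be within $c$ of the highest legal price. We write $V_\infty(\mathcal L)=E\,W_\infty(k)$.

### 3.1 Lower Prices

A failure is more expensive when cost is far below $K$. Gaps should therefore widen toward the bottom of the list.

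**Proposition 3.1.** *Let cost be uniform, with $K=P^*n(n+1)/2\ge c$ for a positive integer $n$. The list*
$$\{K-P^*j(j+1)/2:\ j=0,\dots,n-1\}$$
*has $V_\infty\le P^*(4n-1)/6$. Every list has*
$$V_\infty\ge\frac23\sqrt{2P^*K}\,\Big(1-\frac cK\Big)^{3/2}-\frac{P^*}2 .$$
*The difference between the two bounds tends to zero as $n\to\infty$.*

**Proof.** By Theorem 1, the integral of $W_\infty$ over a cell is
$$I=\frac{\ell^2}2+\int_0^{\min(\ell,P^*)}(x-\gamma m)^+\,dm .$$
The $j$-th cell of the stated list has $\ell=jP^*$ and $x=P^*j(j-1)/2$, so $I\le (P^*)^2(j^2-j/2)$. Summing over $j=1,\dots,n$ and dividing by $K$ gives the upper bound.

In an arbitrary cell put $z=(x-c)^+$. Then $I+P^*\ell/2$ is at least $\ell^2/2+P^*(z+\ell/2)$ if $\ell\ge P^*$, and at least $\ell(z+\ell/2+P^*/2)$ otherwise. In both cases the inequality of arithmetic and geometric means, followed by concavity of the square root, gives
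$$I+\frac{P^*\ell}2\ \ge\ \ell\sqrt{2P^*(z+\ell/2)}\ \ge\int_x^{x+\ell}\sqrt{2P^*(y-c)^+}\,dy .$$
Summing over cells gives the lower bound. The last claim follows from $\sqrt{2P^*K}=P^*(n+\tfrac12)+O(1/n)$. $\square$

### 3.2 Example

Take $\mu=1/3$, as in the example of [9], and $c=1$, so that $P^*=2$. Let cost be uniform on $[0,110]$. The list
$$20,\ 38,\ 54,\ 68,\ 80,\ 90,\ 98,\ 104,\ 108,\ 110$$
has $V_\infty\le13$, and no list has $V_\infty<12.79$.

Suppose instead that all integer prices from a floor $f$ up to $110$ are legal. Then $W_\infty\ge f-k$ for $k<f$, and $W_\infty\ge 109-k$ for $k>f$. With no floor this gives $V_\infty\ge54$. With any floor it gives $V_\infty\ge110/4-1=26.5$.

## 4 Finitely Many Sellers

With finitely many sellers, search limits margins even when $K$ is very large. The first lemma bounds prices when gaps are not too wide. In a symmetric equilibrium, let $\bar p$ be the highest margin in use, $\rho$ the probability that a seller charges $m$, and $p_{\min}$ the lowest realized margin.

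**Lemma 4.1.** *Suppose $\mu(N-1)\ge1$ and consecutive legal prices are at most $\Delta$ apart. Put $\eta=2\Delta/(\mu(N-1))$. The following hold in every symmetric equilibrium.*

*(a) If $\bar p>m$, then $m\le P^*+\frac\eta2(1+\Delta/P^*)$.*

*(b) If $\bar p>2\Delta$ and $\bar p>m$, then $E\,p_{\min}\le P^*+\eta$ and $A\le(1+\eta/P^*)R$. If also $\rho>0$, then $A\le m+\Delta+\gamma m/\rho$.*

The proof is in Appendix A.3. It adapts the known fact that shoppers pay the expected margin $P^*$ in the unregulated market [8, 9].

**Corollary 4.1.** *Let cost be uniform and $\mu(N-1)\ge1$. The list $\{\Delta,2\Delta,\dots,K\}$ satisfies*
$$V_N\le\frac\Delta2+P^*+\frac\eta2\Big(1+\frac\Delta{P^*}\Big)+\frac{(P^*+\eta)^2}{P^*\Delta}\,R .$$

**Proof.** Here $m$ is uniform on $(0,\Delta)$. If $\bar p=m$, then $A=m$. If $\bar p=m+\Delta$, then $A\le m+\Delta$, and $m$ obeys (a). Otherwise (b) applies, so $m\le P^*+\eta$ and $A\le(1+\eta/P^*)R$. Take expectations. $\square$

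For instance, take $N=101$, $\mu=1/2$, $c=1$ and $\Delta=5$. The bound is $4.1+0.288R$. Since $R>20.6$ by Lemma 2.1, this is less than $R/2$, however wide the range of costs.

The second lemma constructs equilibria with high prices on lists that may be very irregular.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$ and $C>1$, and let $N$ be sufficiently large in terms of $\varepsilon,C,\mu,c$. Suppose $m=\lambda P^*$ with $\lambda\le1-\varepsilon$, and let $T\le(1-\varepsilon)R$ be a legal margin. Assume one of the following.*

*(i) All consecutive legal margins $q'<q$ satisfy $q\le Cq'$.*

*(ii) $T\le(1-\varepsilon)2\lambda R$, and there is $H$ with $m\le H\le\min\{C\sqrt R,(1-\mu)T\}$ such that consecutive legal margins $q'<q$ satisfy $q\le Cq'$ whenever $q>H$.*

*Then some symmetric equilibrium has $A\ge T-c$.*

The proof is in Appendix A.4.

### 4.1 The Optimal List

Define
$$\Lambda(x)=\int_0^1\min\{x,\,R,\,2\lambda R\}\,d\lambda=\begin{cases}x-\dfrac{x^2}{4R},&x\le R,\\[4pt] \dfrac34R,&x\ge R,\end{cases}\qquad \delta(x)=\sqrt{2P^*\Lambda(x)} .$$

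**Theorem 2.** *Fix $\mu$, $c$ and the density of $k/K$. Let $N\to\infty$ and $K\to\infty$ at any relative rate. Then*
$$V_N^*=(1+o(1))\,E\,\delta(K-k).$$
*This value is attained, up to a factor $1+o(1)$, by the list of positive prices $K-x_j$, where $x_0=0$ and $x_{j+1}=x_j+P^*+\delta(x_j)$.*

*In particular, if $K/R\to\infty$, then*
$$V_N^*\sim\sqrt{\tfrac32P^*R}\ \sim\ c\sqrt{\frac{3(1-\mu)}{2\mu}\cdot\frac N{\ln N}},$$
*and equal spacing of $\sqrt{3P^*R/2}$ is asymptotically optimal.*

The proof is in Appendix A.5. The list does not depend on the density of cost. By a change of units, the theorem also describes a fixed range of costs with $c\to0$ and $N\to\infty$.

**Corollary 4.2.** *Suppose the legal prices run from a floor $f$ to $K$ in equal steps of at most $P^*/2$. For large $N$ and $K$, the value $V_N$ is at least a positive constant times $S=\min(K,R)$, whatever $f$ is. In contrast, $V_N^*$ has order $\sqrt S$.*

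**Proof.** If $f\ge K/2$, use $W_N(k)\ge f-k$ for $k<f$. Otherwise, about half of the costs in $[K/2,3K/4]$ have $m$ equal to at least half a step. For these costs apply Lemma 4.2(i) with $C=3$, $\varepsilon=1/2$, and $T$ the largest legal margin not above $S/4$. The order of $V_N^*$ follows from Theorem 2. $\square$

## 5 Discussion

The square root reflects a trade-off between two losses. With spacing $\Delta$, rounding cost up to the list adds $\Delta/2$ on average. With probability about $P^*/\Delta$ the lowest margin is too small, and the loss is of order $R$.

The constant reflects a second effect: a gap restrains prices even when the margin below it is too small. Here is the intuition. Suppose $m=\lambda P^*$ with $\lambda<1$, and most sellers charge a high margin $T$. About $\lambda cN/T$ sellers then choose $m$, so the probability that none does is about $N^{-\lambda R/T}$. In that event shoppers pay at least a full gap, which is roughly $\sqrt N$. Their expected margin cannot much exceed $P^*$, so $T$ is at most about $2\lambda R$. Averaging $\min(1,2\lambda)$ over $\lambda$ gives the factor $3/4$ in $\Lambda$.

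### 5.1 Model Relevancy

The results rely on the following features.

- Sellers have a common cost, and consumers know it.
- Demand is inelastic, and all searchers have the same search cost.
- The legislator knows $\mu$, $c$, $N$ and $K$.
- The number of sellers is large. The error terms in the proof of Theorem 2 vanish slowly, so Corollary 4.1 is the safer guide for a given market.
- The legislator guards against the worst equilibrium.

The last feature is essential. If every gap exceeds $c$, then at every cost there is an equilibrium in which all sellers charge $m$, because any legal increase drives all customers away. Wide gaps are needed to remove the other equilibria.

## 6 Summary

In a large Stahl market, the price reduction found in [9] can largely be obtained without knowing cost. A sparse list of legal prices supplies a working minimum price at most cost levels. Judged by the worst symmetric equilibrium, and for a wide range of costs, the best margin is asymptotically $\sqrt{3/2}$ times the geometric mean of the unregulated margin $R$ and the known-cost margin $P^*$.

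### 6.1 Future Research

We have not determined the optimal list for a fixed small number of sellers. Theorem 1 covers asymmetric equilibria, but we do not know whether Theorem 2 does. It would also be of interest to let consumers be uncertain about cost, as in [8].

## Appendix A: Omitted Proofs

### A.1 Demand and Existence

Suppose all sellers draw margins from $F$. Put $b(y)=E(y-p)^+$ and define the reserve margin $r$ by $b(r)=c$. With independent draws and free recall, a searcher stops if her best margin so far is below $r$, continues if it is above $r$ and stores remain, and is indifferent at $r$ [12]. Since $c\ge r-A$, we have $A\ge r-c$.

Write $N$ times a seller's expected sales at margin $p$ as
$$D(p)=\mu\, w(p)+(1-\mu)\,s(p),$$
where $w$ refers to shoppers and $s$ to searchers. Let $t_1=F(p-)$ and $t_2=F(p)$. By symmetry,
$$(t_2-t_1)\,w(p)=\Pr(p_{\min}=p)=(1-t_1)^N-(1-t_2)^N. \tag{1}$$
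So $w(p)$ is the average of $N(1-t)^{N-1}$ over $[t_1,t_2]$, or its value at $t_1$ if $t_1=t_2$. In particular,
$$E[p\,w(p)]=E\,p_{\min},\qquad w(m)=\sum_{i=0}^{N-1}(1-\rho)^i. \tag{2}$$
In equilibrium $pD(p)$ is at most the industry profit $\Pi$, with equality on the support.

A searcher *uses cutoff $z$* if she buys at the first store with margin at most $z$, and at the cheapest store if there is none.

**Lemma A.1.** *For every legal margin $T$, at least one of the following holds.*

*(1) There is a symmetric equilibrium with $A\ge T-c$.*

*(2) The pricing game in which all searchers use cutoff $T$ has a symmetric equilibrium $F$ with $r<T$.*

*In particular, a symmetric equilibrium exists.*

**Proof.** For a legal margin $z$, let $z^+$ be the next one, with $X^+=\infty$. Let $Z(F)$ be the set of legal margins $z$ with $T\le z\le\max(r,T)$ and $z^+\ge r$. This set is nonempty. Its graph is closed because $r$ is continuous in $F$.

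Map each pair consisting of $F$ and a distribution of cutoffs to the sellers' mixed best replies and the distributions on $Z(F)$. Profits are continuous in the pair, so Kakutani's theorem gives a fixed point.

If $r\ge T$ at the fixed point, every cutoff in use satisfies $z\le r\le z^+$ and is optimal. This gives (1). If $r<T$, then $Z(F)=\{T\}$, which gives (2). For $T=m$ the second case is impossible, since $r\ge m+c$. $\square$

### A.2 Proof of Theorem 1

*Upper bound.* Take any equilibrium, and let $\nu$ be the expected number of sellers who charge $m$. By Jensen's inequality, a seller charging $m$ serves an expected mass of at least $\mu/(\nu+1)$ shoppers. Industry profit is at most $X$, so $N\mu m/(\nu+1)\le X$. Hence, for large $N$,
$$\nu\ge\theta N,\qquad \theta=\mu m/(2X). \tag{3}$$
All $o(1)$ terms below are uniform over equilibria.

Let $\bar p$ be the highest margin in use. If $\bar p=m$, then $A=m$. Suppose $\bar p>m$, and let $\tau_i$ be the probability that seller $i$ charges $\bar p$. For $\tau_i>0$, let $a_i$ be the expected mass of searchers she serves when she does so. Let $s_i$ be the probability that a searcher who starts at $i$ and finds $\bar p$ ends up paying $\bar p$.

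A searcher pays $\bar p$ only if her first store charged it. Hence
$$\sum_i\tau_ia_i=\frac{1-\mu}N\sum_i\tau_is_i ,$$
and some seller $i$ with $\tau_i>0$ has $a_i\le(1-\mu)s_i/N$.

At $\bar p$ this seller serves shoppers only if no rival charges $m$, which has probability at most $e^{1-\nu}$. At $m$ she would serve every searcher who visits her, a mass of at least $a_i$. Therefore
$$\bar p\,a_i+Xe^{1-\nu}\ge m\,a_i+\frac{\mu m}{\nu+1}.$$
With (3), this gives
$$s_i\,(\bar p-m)\,\frac\nu N\ge\gamma m-o(1). \tag{4}$$
It follows that $A\le\bar p-(\bar p-m)\nu/N\le X-\gamma m+o(1)$.

Now let $m>P^*$, so that $\gamma m>c$. Consider a searcher who has visited at most $\sqrt N$ stores and has seen only $\bar p$. Whichever stores these were, the next one charges $m$ with probability at least $(\nu-\sqrt N)/N\ge\theta/2$. By (4), one more visit saves her at least $\gamma m-o(1)>c$ in expectation, so she continues. Thus $s_i\le(1-\theta/2)^{\lfloor\sqrt N\rfloor}\to0$, which contradicts (4). So $\bar p=m$ for large $N$.

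*Lower bound.* We always have $A\ge m$. Let $m<P^*$, and take a symmetric equilibrium of the finite pricing game in which searchers always buy at their first store. The argument for (3) applies to it, so $E\,p_{\min}\to m$. A deviation to $X$ is unprofitable, so
$$\mu E\,p_{\min}+(1-\mu)A\ge(1-\mu)X.$$
Hence $b(X)=X-A\le\gamma m+o(1)<c$. Buying at the first store is therefore optimal, and we have an equilibrium with $A\ge X-\gamma m-o(1)$. $\square$

### A.3 Proof of Lemma 4.1

Assume $\bar p>m$. Let $\tau$ be the probability of $\bar p$, let $p'$ be the preceding legal margin, and put $h=\bar p\,\tau^{N-1}$. We use two facts about searchers.

- For $p<r$ every visitor buys. So $s(p)$ equals a constant $\sigma\ge1$ for all such $p$.
- The probability that a searcher pays $\bar p$ is $\tau s(\bar p)$. It is at most $\tau$, and it equals $\tau^N$ if $\bar p>r$. So $s(\bar p)\le1$, and $s(\bar p)=\tau^{N-1}$ if $\bar p>r$.

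It follows that $s(p')\ge s(\bar p)$. This is immediate if $\bar p\le r$. If $\bar p>r$, it holds because a seller at $p'$ keeps her first-time visitors whenever all rivals charge $\bar p$.

Also $w(p')\ge N\tau^{N-1}$ and $w(\bar p)=\tau^{N-1}$. Since a deviation from $\bar p$ to $p'$ is unprofitable,
$$p'\mu(N-1)\tau^{N-1}\le\Delta\,D(\bar p). \tag{5}$$
As $D(\bar p)\le1$, we obtain
$$h\le\frac\eta2\cdot\frac{\bar p}{p'} . \tag{6}$$

We next show that
$$E\,p_{\min}\le P^*+h. \tag{7}$$
If $\bar p>r$, then $E\,p_{\min}\le\Pi=h$. If $\bar p\le r$, equality of profits and the two facts give
$$p\,(1+\gamma w(p))\le\bar p+\gamma h\quad\text{on the support.} \tag{8}$$
Take expectations in (8), and use (2) and $\bar p-A=b(\bar p)\le c$. This yields (7).

(a) We may assume $m>P^*$. Then $\bar p/p'\le1+\Delta/P^*$. The claim follows from (6), (7) and $m\le E\,p_{\min}$.

(b) Here $p'>\Delta$, so $\bar p/p'<2$ and $h\le\eta$. By (7), $E\,p_{\min}\le P^*+\eta$.

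If $\bar p>r$, then $D(\bar p)=\tau^{N-1}$, and (5) gives $p'\le\Delta$, which is false. So $\bar p\le r$ and (8) holds. Jensen's inequality, applied on each atom, gives $E[1/(1+\gamma w(p))]\le J$. Hence
$$A\le(\bar p+\gamma h)J\le(A+c+\gamma\eta)J,$$
which rearranges to $A\le(1+\eta/P^*)R$.

Finally let $\rho>0$. Then $m$ is at least as profitable as $p'$, so $\sigma p'\le m(\sigma+\gamma w(m))$. Since $\sigma\ge1$ and $w(m)\le1/\rho$, we get $A\le p'+\Delta\le m+\gamma m/\rho+\Delta$. $\square$

### A.4 Proof of Lemma 4.2

It suffices to exclude case (2) of Lemma A.1. Take $F$ as in that case. We show that $b(T)<c$, which contradicts $r<T$. All $o(1)$ terms depend only on $N,\varepsilon,C,\mu,c$. Note that $T/N\le R/N\to0$.

*Step 1: no margin above $T$ is used.* Let $\bar p$ be the top margin and $\tau$ its probability. If $\bar p>T$, then $D(\bar p)=\tau^{N-1}$. The preceding legal margin is at least $\bar p/C$, and it has $D\ge\mu N\tau^{N-1}$. It is a profitable deviation once $\mu N>C$.

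So searchers buy at their first store. With $U=\Pi/(1-\mu)$, every legal margin $p\le T$ satisfies $p(1+\gamma w(p))\le U$, with equality on the support. In particular $T\le U$, and
$$T-p\le\gamma p\,w(p)\quad\text{on the support.} \tag{9}$$

*Step 2: reduction to one atom.* Put $t_0=\ln N/N$. Let $q$ be the margin with
$$t_1=F(q-)<t_0\le F(q)=t_2 .$$
We split $b(T)=E(T-p)$ at $q$. By (1) and (9), the margins above $q$ contribute at most $\gamma T(1-t_0)^N\le\gamma T/N=o(1)$. The contribution $Q$ of $q$ itself satisfies
$$Q\le T(t_2-t_1)\qquad\text{and}\qquad Q\le\gamma q(1-t_1)^N. \tag{10}$$

If $q=m$, then $b(T)\le\gamma m+o(1)\le(1-\varepsilon)c+o(1)$, and we are done. Let $q>m$. The margins below $q$ contribute at most $Tt_0\le(1-\varepsilon)c+o(1)$, by Lemma 2.1. It remains to show that $Q=o(1)$. Let $q'$ be the legal margin preceding $q$.

*Step 3: the case $q\le Cq'$.* If $t_2-t_1\le2C/N$, then $Q\le2CT/N=o(1)$. Otherwise put $y=\gamma N(1-t_1)^N$. By (1), $\gamma w(q)\le y/(2C)$, while $\gamma w(q')\ge y$. A deviation from $q$ to $q'$ is unprofitable, so
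$$q'(1+y)\le q\Big(1+\frac y{2C}\Big)\le q'\Big(C+\frac y2\Big).$$
Thus $y\le2C$, and (10) gives $Q\le Ty/N=o(1)$.

*Step 4: the case $q>Cq'$.* Now (ii) holds and $q\le H$. We first check that $U\le(1+o(1))T$. If $\bar p\le H$, then $\Pi\le H$ and so $U\le T$. If $\bar p>H$, the preceding legal margin is at least $\bar p/C$, so
$$(\bar p/C)\,\mu N\tau^{N-1}\le\Pi\le\bar p .$$
Hence $\tau^{N-1}=O(1/N)$ and $U=\bar p(1+\gamma\tau^{N-1})\le(1+o(1))T$.

Put $\rho_0=\ln N/(2N)$. We have $\gamma m\,w(m)\le U$, $\gamma m=\lambda c$ and $T\le(1-\varepsilon)2\lambda R$. Therefore
$$w(m)\le\frac{1-\varepsilon+o(1)}{\rho_0}.$$
If $\rho\le\rho_0$, then (2) gives $w(m)\ge(1-N^{-1/2})/\rho_0$, a contradiction for large $N$. So $t_1\ge\rho>\rho_0$. By (10),
$$Q\le\gamma HN^{-1/2}\le\gamma C\sqrt{R/N}=o(1).\qquad\square$$

### A.5 Proof of Theorem 2

Put $S=\min(K,R)$, so that $S\to\infty$. The function $\Lambda$ is nondecreasing and concave, and
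$$\tfrac34\min(x,R)\le\Lambda(x)\le\min(x,R).$$
Hence $\delta\le\sqrt{2P^*S}$ on $[0,K]$, and $E\,\delta(K-k)$ has order $\sqrt S$. On intervals of length $O(\sqrt S)=o(K)$, the density of cost is constant up to a uniform factor $1+o(1)$.

**Upper bound.** Take the list defined by the recursion or, if $K/R\to\infty$, the equally spaced list. In both, every cell has length at most some $\Delta=O(\sqrt S)$. Moreover, if a cell has $x\ge R/\ln N$, the cell immediately above it has length $\ell'\ge N^{1/2-o(1)}$. We claim that, uniformly over cells,
$$\int_{\text{cell}}W_N\,dk\le\frac{\ell^2}2+(1+o(1))\,P^*\Lambda(x). \tag{11}$$

Since $\Delta^2/N\to0$, Lemma 4.1(a) gives $W_N=m$ unless $m\le P^*+o(1)$. We always have $W_N-m\le x$. If $x<R/\ln N$, then $x=(1+o(1))\Lambda(x)$, and (11) follows.

Let $x\ge R/\ln N$, and write $m=\lambda P^*$. Consider a symmetric equilibrium with $\bar p>2\Delta$. By Lemma 4.1(b),
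$$\ell'(1-\rho)^N\le E\,p_{\min}\le P^*+o(1).$$
So $(1-\rho)^N\le N^{-1/2+o(1)}$, and
$$\rho\ge(1-o(1))\frac{\ln N}{2N}=(1-o(1))\frac c{2R}.$$
The same lemma now gives $A-m\le\Delta+(1+o(1))2\lambda R$ and $A\le(1+o(1))R$. Including the equilibria with $\bar p\le2\Delta$, we obtain
$$W_N-m\le2\Delta+(1+o(1))\min\{x,R,2\lambda R\}.$$
Here $\Delta=o(\Lambda(x))$. Integrating over $m\le P^*+o(1)$ proves (11).

The bottom cell may be incomplete. By (11) it contributes $O(S/K)=O(1)$ to $V_N$. Every other cell of the recursive list has $\ell=P^*+\delta(x)$. By (11), the average of $W_N$ over such a cell is at most $(1+o(1))\ell$. Since $\delta$ is nondecreasing,
$$V_N\le(1+o(1))\,E[P^*+\delta(K-k)]+O(1)=(1+o(1))\,E\,\delta(K-k).$$
For equal spacing $\ell=\sqrt{3P^*R/2}$ we have $P^*\Lambda\le\ell^2/2$, so the same argument gives $V_N\le(1+o(1))\ell$. When $K/R\to\infty$, we also have $E\,\delta(K-k)\sim\ell$.

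**Lower bound.** By the upper bound, we need only consider lists with
$$\int_0^KW_N\,dk\le C_0K\sqrt S \tag{12}$$
for a fixed constant $C_0$. Fix $\varepsilon\in(0,1/4)$, and then take $N$ and $K$ large. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$. Put $G=\sqrt S/\varepsilon^2$. Call a cell *long* if $\ell>G$ and *short* if $\ell<P^*$.

*Step 1: long cells are rare.* Since $W_N\ge m$, each cell contributes at least $\ell^2/2$ to (12). So long cells have total length at most $2C_0\varepsilon^2K$.

*Step 2: short cells are rare.* At least half of each short cell consists of costs with $m\le P^*/2$. From these costs discard those with $K-k<\varepsilon S$. Discard also those lying within $\varepsilon\ell'$ below the lower end of some cell, where $\ell'$ is the length of that cell. The discarded set has measure at most $2\varepsilon K$.

At each remaining cost, consecutive legal margins satisfy $q'\ge\varepsilon(q-q')$. That is, $q\le Cq'$ with $C=1+1/\varepsilon$. The largest legal margin $T\le\varepsilon S$ is therefore at least $\varepsilon S/C$. By Lemma 4.2(i), $W_N\ge\varepsilon S/C-c$.

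By (12), such costs have measure $o(K)$. Hence short cells have total length at most $4\varepsilon K+o(K)$.

*Step 3: most costs lie in regular cells.* Call a cell *regular* if

- it is neither short nor long;
- it has $x\ge\varepsilon S$; and
- every long cell above it begins more than $\ell'/\varepsilon$ above its upper end, where $\ell'$ is the length of that long cell.

Among cells that meet the first condition, those failing the second have total length at most $\varepsilon S+G$. Those failing the third lie within $2\ell'/\varepsilon$ below a long cell, so by Step 1 their total length is at most $4C_0\varepsilon K$. Together with Steps 1 and 2, this shows that cost lies in a regular cell with probability $1-O(\varepsilon)$.

*Step 4: the loss in a regular cell.* Take a cost in a regular cell with $m=\lambda P^*$ and $\lambda\in[\varepsilon,1-\varepsilon]$. Consecutive legal margins satisfy $q-q'\le\max(G,\varepsilon q')$. So $q\le(1+\varepsilon)q'$ whenever $q>H$, where $H=(1+1/\varepsilon)G$.

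Put $T_0=(1-\varepsilon)\min\{x,R,2\lambda R\}$, and let $T$ be the largest legal margin not above $T_0$. We have $\varepsilon S/2\le T_0<X$ and $H=o(S)$. Hence $T\ge T_0/(1+\varepsilon)$ and $m\le H\le(1-\mu)T$. Lemma 4.2(ii) applies with $C=2/\varepsilon^3$, and gives
$$W_N-m\ge(1-O(\varepsilon))\min\{x,R,2\lambda R\}.$$

The omitted values of $\lambda$ account for at most $2\varepsilon\min(x,R)\le3\varepsilon\Lambda(x)$ in the integral defining $\Lambda(x)$. Therefore
$$\int_{\text{cell}}W_N\,dk\ \ge\ \frac{\ell^2}2+(1-O(\varepsilon))\frac{\delta(x)^2}2\ \ge\ (1-O(\varepsilon))\,\ell\,\delta(x).$$

By concavity, $\Lambda(x+\ell)\le(1+\ell/x)\Lambda(x)$, and $\ell/x\le G/(\varepsilon S)\to0$. So $\delta(K-k)\le(1+o(1))\delta(x)$ throughout the cell. Summing over regular cells and using Step 3, we find
$$V_N\ge(1-O(\varepsilon))\,E\,\delta(K-k)-O(\varepsilon)\sqrt S .$$
Since $E\,\delta(K-k)$ has order $\sqrt S$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$
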